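# A Short Proof of the Error Bound and Sign Consistency for Multiple Causal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

NetANOVA, the two-stage estimator of multiple causal networks due to Jiang and Zhang, is difficult to analyze because its second-stage design is estimated. The existing proof of its error bound and sign consistency transfers two conditions to that design and then runs two separate lasso arguments. We give a self-contained proof with no transfer step. It consists of two short lemmas and obtains both conclusions from one inequality. We also settle two points in the statement. The printed rate holds with a smaller penalty than the one originally prescribed, whereas for the prescribed penalty one factor must be squared. The original convention of treating the screened variables as fixed cannot be dropped without changing the rate.

## 1 Introduction

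Causal networks with feedback, such as gene regulatory networks, are often fitted in two stages. Each node is first predicted from instrumental variables, and then regressed on the predictions of the other nodes under a sparsity penalty. The natural assumptions concern the conditional means of the nodes, while the estimator uses their predictions. Bridging this gap takes up most of the existing theory.

Lin et al. [10] studied the lasso at both stages, showing that the restricted eigenvalue condition [1] and the irrepresentable condition [15] each pass to the predicted design. Chen et al. [2] combined ridge regression with the adaptive lasso [16] for a single network. Ren and Zhang [12] extended that method to two networks, again by transferring both conditions. Datta and Zou [3] used a related perturbation analysis for regression with measurement error.

Jiang and Zhang [7] proposed NetANOVA for any fixed number of networks. Their main result, Theorem 4.1 of [7], gives an $\ell_2$ error bound and sign consistency. Its proof bounds the ridge coefficients by the Hanson–Wright inequality. It obtains the error bound by transferring the restricted eigenvalue condition and running a cone argument. It obtains the signs by perturbing an inverse Gram matrix, transferring the irrepresentable condition, and constructing a primal–dual witness. We know of no later proof.

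Our proof is simpler in three respects. Firstly, it works with fitted values, so the first stage needs only an elementary Gaussian norm bound. Secondly, it counts the error in the Gram matrix as noise, so the estimated Gram matrix is never inverted and neither condition is transferred. Thirdly, one inequality gives both conclusions, so the cone argument disappears.

The ingredients have precedents. The primal–dual witness is due to Wainwright [14]. Writing the optimality conditions with a population Hessian and a remainder appears in Ravikumar et al. [11], who also deduce Euclidean rates from a sup-norm bound, and in [9, 13]. Our Gaussian bound is a crude form of those in [8, 6]. What we add is the observation that, for two-stage estimators, the remainder is linear in the error and is controlled by two scalar inequalities.

Sections 2 and 3 recall the model and the estimator. Section 4 states the theorem and compares it with the original. Section 5 gives two examples showing how the original statement must be read, and Section 6 compares the proofs. The complete proof is in Appendices B and C, with notation in Appendix A.

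## 2 A Structural Model of Multiple Networks

### 2.1 Model specification

Cohort $k\in\{1,\dots,K\}$ has $n^{(k)}$ observations of $p$ endogenous and $q$ exogenous variables, which satisfy

$$Y^{(k)}=Y^{(k)}\Gamma^{(k)}+X^{(k)}\Phi^{(k)}+\epsilon^{(k)}.$$

Here $\Gamma^{(k)}$ has zero diagonal and $I-\Gamma^{(k)}$ is invertible. Column $j$ of $\Phi^{(k)}$ is supported on a known set $\mathcal I_j$ of instruments. The reduced form is

$$Y^{(k)}=X^{(k)}\pi^{(k)}+\xi^{(k)},\qquad \pi^{(k)}=\Phi^{(k)}(I-\Gamma^{(k)})^{-1},\qquad \xi^{(k)}=\epsilon^{(k)}(I-\Gamma^{(k)})^{-1}.\tag{1}$$

### 2.2 Pooling the networks

Fix a responder $i$. Let $\gamma^{(k)}$ be column $i$ of $\Gamma^{(k)}$ without its diagonal entry. The target $\beta=\beta_i$ stacks the baseline effects $\gamma^{(K)}$ and the deviations $\gamma^{(k)}-\gamma^{(K)}$ for $k<K$. Put

$$\mathcal T(M_1,\dots,M_K)=\begin{pmatrix}M_1&M_1&&\\ \vdots&&\ddots&\\ M_{K-1}&&&M_{K-1}\\ M_K&0&\cdots&0\end{pmatrix},$$

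so that block $k$ of $\mathcal T(M_1,\dots,M_K)\beta$ is $M_k\gamma^{(k)}$.

Let $P^{(k)}$ project onto the orthogonal complement of the columns of $X^{(k)}_{\mathcal I_i}$, and let $P=\operatorname{diag}(P^{(1)},\dots,P^{(K)})$. Write $Y_i$ and $\xi_i$ for the $i$-th columns stacked over cohorts, and define

$$y=PY_i,\qquad A=P\,\mathcal T\big(X^{(1)}\pi^{(1)}_{-i},\dots,X^{(K)}\pi^{(K)}_{-i}\big).$$

By (1), $\pi_i^{(k)}=\pi_{-i}^{(k)}\gamma^{(k)}+\Phi_i^{(k)}$. Since $P^{(k)}X^{(k)}\Phi^{(k)}_i=0$, block $k$ of $A\beta$ equals $P^{(k)}X^{(k)}\pi_i^{(k)}$. Hence

$$y=A\beta+P\xi_i.\tag{2}$$

Nodes without instruments have zero effects in [7]. Their columns may be deleted throughout without affecting any argument.

## 3 Model Building

**The disassociation stage.** For each node $j$ and cohort $k$, screening [5] retains a set $\mathcal M_j^{(k)}$ of at most $d$ exogenous variables. Omitting the cohort superscript, the ridge prediction is

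$$\hat Y_j=H_jY_j,\qquad H_j=X_{\mathcal M_j}\big(X_{\mathcal M_j}^TX_{\mathcal M_j}+\lambda_jI\big)^{-1}X_{\mathcal M_j}^T.$$

We allow any nonrandom parameters $0\le\lambda_j^{(k)}\le\kappa\sqrt{n^{(k)}}$, where $\kappa\le1$. The choice analyzed in [7] is $\lambda_j^{(k)}=\sqrt{n^{(k)}}$.

**The inference stage.** Let $n=\sum_kn^{(k)}$ and $Z=P\,\mathcal T(\hat Y^{(1)}_{-i},\dots,\hat Y^{(K)}_{-i})$. The estimator $\hat\beta$ is any minimizer of

$$F(b)=\frac1{2n}\|y-Zb\|_2^2+\sum_l\mu_l|b_l|,\qquad \mu_l=\tfrac12\nu\hat\omega_l.$$

This is half the objective of [7], with tuning parameter $\nu>0$. The adaptive weights $\hat\omega_l>0$ may depend on the data in any way.

## 4 Theoretical Analysis

Let $S=\operatorname{supp}(\beta)$ and $s=|S|$. As the tuning rule of [7] requires, we take $s\ge1$. Define

$$\Sigma=A^TA/n,\qquad \tau=\|\Sigma_{SS}^{-1}\|_\infty,\qquad \mu=\max_{l\in S}\mu_l,\qquad \beta_{\min}=\min_{l\in S}|\beta_l|.$$

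Fix $\delta^{(k)}\in(0,1)$, and put $\delta_{\min}=\min_k\delta^{(k)}$ and $\delta=p\sum_k\delta^{(k)}$. Let $\Pi=\mathcal T(\pi^{(1)},\dots,\pi^{(K)})$, and let the columns of $B$ be the targets of all $p$ responders. With $n_{\min}=\min_kn^{(k)}$, set

$$\rho=\max_{j,k}\|\pi_j^{(k)}\|_2,\qquad D=d\vee\log(1/\delta_{\min})\vee\rho^2,$$

$$f_n=\sqrt{nD}\,\|\Pi\|_1+D,\qquad g_n=\Big(\sqrt{dD/n_{\min}}+\|\Pi\|_1\Big)\big(\|B\|_1\vee1\big).$$

These are the $f_n$ and $g_n$ of [7], with an unspecified constant in $g_n$ set to one.

### 4.1 Assumptions

**Assumption 1.** Given the exogenous variables and the screened sets, each $\xi_j^{(k)}$ is a centered Gaussian vector with covariance $\preceq\sigma^2I$.

**Assumption 2.** For all $j$ and $k$, the set $\mathcal M=\mathcal M_j^{(k)}$ contains $\operatorname{supp}(\pi_j^{(k)})$, and the eigenvalues of $X_{\mathcal M}^{(k)T}X_{\mathcal M}^{(k)}/n^{(k)}$ lie in $[c_1,c_2]$, where $c_1>0$.

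**Assumption 3.** For some $\lambda_0>0$ and $\eta\in(0,1)$,

$$\lambda_{\min}(\Sigma_{SS})\ge2\lambda_0,\qquad \|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty\le1-\eta,\qquad \mu_l\ge\mu\ \text{ for }l\notin S.$$

Assumptions 1 and 2 are the setting of the proof in [7]. That proof takes successful screening as given, treats the screened sets as fixed, uses Gaussian errors, and imposes the eigenvalue bounds in its Assumption B.2. Our Assumption 3 follows from Assumptions B.3 and B.4 of [7].

One further assumption is used only for the smaller penalty.

**Assumption 4.** Under the same conditioning, the entries of each $\xi^{(k)}$ are jointly Gaussian with covariance $\preceq\sigma^2I$. Moreover, $\rho\le c_3$ and $D\le c_3n$.

This also follows from the hypotheses of [7], whose independent disturbances we read as independent across nodes, as specified in [2, 12].

- The covariance bound holds because Assumption B.2 of [7] bounds the singular values of $I-\Gamma^{(k)}$ from below.
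- Assumption B.1(c) of [7] bounds the variance of each node, so $\mathbb E\|X^{(k)}\pi_j^{(k)}\|_2^2\lesssim n^{(k)}$. Assumption 2 gives $\|X^{(k)}\pi_j^{(k)}\|_2^2\ge c_1n^{(k)}\|\pi_j^{(k)}\|_2^2$. Hence $\rho\lesssim1$.
- In [7], $d\le n$ and $\log(1/\delta_{\min})=o(n)$. Hence $D\lesssim n$.

### 4.2 Main result

**Theorem 4.1.** *There is a constant $C$, depending only on $K$ and the constants in the assumptions, with the following property. Suppose that Assumptions 1–3 hold, that*

$$s\tau f_n\le n/C,\tag{3}$$

*and that one of the following holds:*

*(a) $\mu\ge Cg_n\sqrt{D/n}$;*

*(b) $\mu\ge C\sqrt{g_nD/n}$, $\ \kappa^2\|\beta\|_1\le D$, and Assumption 4.*

*Then, with probability at least $1-\delta$, every minimizer $\hat\beta$ vanishes outside $S$ and satisfies:*

1. *(Error bound) $\|\hat\beta-\beta\|_2^2\le s\mu^2/\lambda_0^2$.*
2. *(Sign consistency) $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta)$ if $\beta_{\min}>2\tau\mu/(2-\eta)$.*

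For comparison, Theorem 4.1 of [7] asserts that, with probability at least $1-\delta_{\min}-\delta$,

$$\|\hat\beta-\beta\|_2^2\lesssim \frac{s\,g_n}{n}\Big\{d\vee\log\frac{pK}{\delta}\vee\rho^2\vee\log\frac d{\delta_{\min}}\Big\},\qquad \operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta).\tag{4}$$

Since $\delta\ge pK\delta_{\min}$, the expression in braces lies between $D$ and $2D$.

The printed statement names no tuning parameters or signal condition. It is deduced from Theorems B.3 and B.4 of [7], which take $\mu$ of order $g_n\sqrt{D/n}$ and assume two sparsity conditions and $\beta_{\min}>2\tau\mu/(2-\eta)$. The proofs there discard constant factors and rescale $\nu$. We therefore write the prescribed penalty as $\mu_0=Cg_n\sqrt{D/n}$.

**Corollary 4.1.1.** *Suppose that Assumptions 1–3 hold and $\beta_{\min}>2\tau\mu_0/(2-\eta)$. Then (3) holds automatically, and each of the following has probability at least $1-\delta$.*

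1. *(Prescribed penalty) For $\mu=\mu_0$, the conclusions (4) hold with $g_n^2$ in place of $g_n$.*
2. *(Printed rate) Under Assumption 4, for $\mu=\mu_0/\sqrt{g_n\vee1}$ and $\kappa^2\le1\wedge(D/\|\beta\|_1)$, the conclusions (4) hold exactly as printed.*

Part 1 is what the argument of [7] yields. That argument reaches a bound of order $s\mu^2$ and drops the square on $g_n$ when substituting for $\nu$. When $g_n$ is bounded, Part 1 is already (4).

Part 2 recovers (4) for unbounded $g_n$. Its condition on $\kappa$ restricts only the tuning, and it permits the original ridge parameter whenever $\|\beta\|_1\le D$.

## 5 Two Examples

Both examples use $K=1$ and the two-node cycle

$$Y_1=Y_2+X_1+\epsilon_1,\qquad Y_2=-Y_1+X_2+\epsilon_2,$$

where all entries of $X$ and $\epsilon$ are independent $N(0,1)$. We take $i=1$, $\delta_{\min}=1/n$, and ridge parameter $\sqrt n$. Thus $\beta=1$ and $S^c=\emptyset$. The claims below hold with probability tending to one and are verified in Appendix D.

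**Example 1 (the prescribed penalty needs $g_n^2$).** Let $q=d=\lfloor n^{3/5}\rfloor$, with no screening. For $\mu\asymp g_n\sqrt{D/n}$, the squared error is of order $n^{-1/5}$. The bound in (4) is of order $n^{-3/10}$.

**Example 2 (screening on the same sample changes the rate).** Let $q=\lfloor\exp(n^{3/4})\rfloor$ and $d=3$. As in iterative screening, retain $X_1$, $X_2$, and the column having the largest absolute inner product with the node's residual on $(X_1,X_2)$. Every relevant variable is retained, yet the squared error is $\gtrsim n^{-1/2}$ for every $\mu$. The bound in (4) is of order $(\log n)/n$. The cause is the spurious correlation studied by Fan et al. [4].

## 6 Discussion

The table shows what becomes of each step of the original proof.

| Step in [7] | Replacement here |
|---|---|
| Bounds on ridge coefficients (Lemma B.1, Theorem B.2) | The norm bound (5) and the identity (8) |
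| Three-term analysis of the score (Lemma B.3) | Cauchy–Schwarz, in (9) |
| Restricted eigenvalue transfer and cone argument (Lemma B.2, Theorem B.3) | Not needed |
| Inverse perturbation and irrepresentability transfer (Lemma B.4) | The two scalar inequalities (12) |
| Witness built from the estimated inverse (Theorem B.4) | The same witness, checked against $\Sigma$ |

Our second lemma is deterministic and uses nothing about ridge regression or networks. It applies to any first stage for which the score and the entries of the Gram matrix can be controlled.

## A List of Notations

| Symbol | Meaning |
|---|---|
| $M_j$, $M_{-j}$, $M_{\mathcal M}$ | Column $j$, all other columns, and the columns indexed by $\mathcal M$ |
| $\lVert M\rVert_1$, $\lVert M\rVert_\infty$ | Largest absolute column sum and row sum of a matrix |
| $M\preceq N$ | $N-M$ is positive semidefinite |
| $x\vee y$, $x\wedge y$ | Maximum and minimum |
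| $x\lesssim y$ | $x\le cy$, with $c$ depending only on $K$ and the constants in the assumptions |
| $x\asymp y$ | $x\lesssim y$ and $y\lesssim x$ |

## B Detailed Theoretical Analysis

### B.1 General Results

Write $E=Z-A$ and $\hat\Sigma=Z^TZ/n$. The first stage enters the second only through the score and the Gram error,

$$W=Z^T(y-Z\beta)/n,\qquad \Delta=\max_{l,m}|\hat\Sigma_{lm}-\Sigma_{lm}|.$$

**Lemma B.1 (Disassociation stage).** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*

$$\Delta\lesssim f_n/n,\qquad \|W\|_\infty\lesssim g_n\sqrt{D/n}.$$

*If also Assumption 4 holds and $\kappa^2\|\beta\|_1\le D$, then $g_n$ may be replaced by $\sqrt{g_n}$.*

**Lemma B.2 (Inference stage).** *Suppose that Assumption 3 holds, $\|W\|_\infty\le\eta\mu/5$, and $s\tau\Delta\le\eta/5$. Then every minimizer $\hat\beta$ of $F$ vanishes outside $S$ and satisfies*

$$\|\Sigma_{SS}(\hat\beta_S-\beta_S)\|_\infty\le(1+\eta/2)\mu.$$

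### B.2 Proofs of the Lemmas

#### B.2.1 Proof of Lemma B.1

*A Gaussian bound.* Let $\zeta\sim N(0,V)$ with $V\preceq vI$ and $\operatorname{tr}V\le vd$, where $v>0$. Since $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$,

$$\mathbb E\,e^{\|\zeta\|_2^2/(4v)}=\det\big(I-V/(2v)\big)^{-1/2}\le e^{d/2}.$$

Markov's inequality gives

$$\mathbb P\big\{\|\zeta\|_2^2>v(2d+4t)\big\}\le e^{-t},\tag{5}$$

which is also trivially true for $v=0$. With $t=\log(2/\delta_{\min})$, we get $\|\zeta\|_2\lesssim\sqrt{vD}$ outside an event of probability $\delta_{\min}/2$.

*The good event.* Condition on the exogenous variables and the screened sets. Fix a cohort and omit its superscript. For $j\ne i$, let $Q_j$ project onto the column space of $PX_{\mathcal M_j}$. Both $H_j$ and $Q_j$ are fixed symmetric matrices of rank at most $d$, with eigenvalues in $[0,1]$. So (5), with $v=\sigma^2$, gives

$$\|H_j\xi_j\|_2\lesssim\sqrt D,\qquad \|Q_j\xi_i\|_2\lesssim\sqrt D.\tag{6}$$

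Under Assumption 4, the vector $\sum_{j\ne i}\gamma_jH_j\xi_j$ is Gaussian with covariance $\preceq\sigma^2\sum_{j\ne i}\gamma_j^2H_j^2$. Taking $v=\sigma^2\|\gamma\|_2^2$ then gives

$$\Big\|\sum_{j\ne i}\gamma_jH_j\xi_j\Big\|_2\lesssim\|\gamma\|_2\sqrt D.\tag{7}$$

Over all cohorts we have used (5) fewer than $2pK$ times. The total failure probability is therefore at most $pK\delta_{\min}\le\delta$. The rest of the proof is deterministic.

*The fitted values.* Within a cohort, $\mathcal M_j$ contains the support of $\pi_j$, so

$$\hat Y_j-X\pi_j=H_j\xi_j-a_j,\qquad a_j=\lambda_jX_{\mathcal M_j}\big(X_{\mathcal M_j}^TX_{\mathcal M_j}+\lambda_jI\big)^{-1}(\pi_j)_{\mathcal M_j}.\tag{8}$$

Each singular value $x$ of $X_{\mathcal M_j}$ satisfies $\lambda_jx/(x^2+\lambda_j)\le\lambda_j/x\le\kappa/\sqrt{c_1}$. Hence $\|a_j\|_2\lesssim\kappa\rho\le\sqrt D$.

Now pool the cohorts. Each column index $l$ belongs to one node $j$, and each cohort block of $E_l$ is either zero or the projection of (8). With $L=\rho+\sqrt{D/n}$, the bound (6) and Assumption 2 give

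$$\|E_l\|_2\lesssim\sqrt D,\qquad \|A_l\|_2\lesssim\sqrt n\,\rho,\qquad \|Z_l\|_2\lesssim\sqrt n\,L.$$

Since $\rho\le\|\Pi\|_1$ and $\|\beta\|_1\le\|B\|_1$, we have $L\sqrt{nD}\le f_n$ and $L(\|\beta\|_1\vee1)\le g_n$.

*The Gram error and the score.* Cauchy–Schwarz gives

$$n|\hat\Sigma_{lm}-\Sigma_{lm}|=|Z_l^TE_m+E_l^TA_m|\lesssim L\sqrt{nD}\le f_n.$$

By (2) and $PZ=Z$, we have $nW_l=Z_l^T\xi_i-Z_l^TE\beta$. Each cohort block of $Z_l$ lies in the range of the corresponding $Q_j$, so (6) gives $|Z_l^T\xi_i|\lesssim\|Z_l\|_2\sqrt D$. Therefore

$$\|W\|_\infty\lesssim L\big(\sqrt D+\|E\beta\|_2\big)/\sqrt n.\tag{9}$$

The triangle inequality gives $\|E\beta\|_2\lesssim\|\beta\|_1\sqrt D$, and so $\|W\|_\infty\lesssim g_n\sqrt{D/n}$.

*The sharper score bound.* Suppose that Assumption 4 holds and $\kappa^2\|\beta\|_1\le D$. Block $k$ of $A\beta$ is $P^{(k)}X^{(k)}\pi_i^{(k)}$, so

$$2\lambda_0n\|\beta\|_2^2\le\|A\beta\|_2^2\le c_2n\rho^2\lesssim n.$$

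Thus $\|\gamma^{(k)}\|_2\le\sqrt2\|\beta\|_2\lesssim1$, and also $\|\gamma^{(k)}\|_1\le\|\beta\|_1$. Each cohort block of $E\beta$ is the projection of $\sum_{j\ne i}\gamma_j(H_j\xi_j-a_j)$. By (7),

$$\|E\beta\|_2\lesssim\sqrt D+\kappa\|\beta\|_1\lesssim\sqrt{D(\|\beta\|_1\vee1)}.$$

Assumption 4 gives $L\lesssim1$, and hence $L\lesssim\sqrt L$. Substituting in (9) yields $\|W\|_\infty\lesssim\sqrt{g_nD/n}$. ∎

#### B.2.2 Proof of Lemma B.2

Let $\tilde\beta$ be any minimizer of $F$ among vectors supported on $S$. One exists because the penalty is coercive. Put $u=\tilde\beta-\beta$ and $G=Z^T(y-Z\tilde\beta)/n$. The optimality conditions are

$$|G_l|\le\mu_l\le\mu,\qquad G_l\tilde\beta_l=\mu_l|\tilde\beta_l|\qquad(l\in S).\tag{10}$$

In $G=W-\hat\Sigma u$, count the Gram error as noise:

$$G=R-\Sigma u,\qquad R=W-(\hat\Sigma-\Sigma)u.\tag{11}$$

Let $h=\|\Sigma_{SS}u_S\|_\infty$ and $r=\|R\|_\infty$. Since $u$ is supported on $S$, we have $\|u\|_1\le s\tau h$, and so $r\le\|W\|_\infty+s\tau\Delta h$. The hypotheses give the first inequality below, and (10) with the rows of (11) in $S$ gives the second:

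$$r\le\frac\eta5(\mu+h),\qquad h\le\mu+r.\tag{12}$$

Solving them yields

$$r\le\frac{2\eta\mu}{5-\eta}<\frac{\eta\mu}2,\qquad h\le(1+\eta/2)\mu.$$

This is the required bound for $\tilde\beta$.

For $l\notin S$, write $\Sigma_{S^cS}u_S=(\Sigma_{S^cS}\Sigma_{SS}^{-1})\Sigma_{SS}u_S$. Then (11) and Assumption 3 give

$$|G_l|\le r+(1-\eta)h\le(1-\eta)\mu+2r<\mu\le\mu_l.$$

By convexity of the quadratic term and (10), every $b$ satisfies

$$F(b)-F(\tilde\beta)\ge\sum_l\big(\mu_l|b_l|-G_lb_l\big)\ge\sum_{l\notin S}\big(\mu_l-|G_l|\big)|b_l|.$$

The last sum is positive unless $b$ vanishes outside $S$. Every global minimizer is therefore supported on $S$, and may itself be taken as $\tilde\beta$. ∎

## C Proofs of the Results in the Main Text

### C.1 Proof of Theorem 4.1

Let $C_0$ be the largest implied constant in Lemma B.1, and take $C=5C_0/\eta$. In either regime, the hypotheses of Lemma B.2 then hold with probability at least $1-\delta$. So $\hat\beta$ vanishes outside $S$, and

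$$\|\hat\beta-\beta\|_2\le\frac{\sqrt s\,(1+\eta/2)\mu}{2\lambda_0}\le\frac{\sqrt s\,\mu}{\lambda_0},\qquad \|\hat\beta-\beta\|_\infty\le\tau(1+\eta/2)\mu\le\frac{2\tau\mu}{2-\eta}.$$

The first bound is Part 1. Under the signal condition, the second is smaller than $\beta_{\min}$, which proves Part 2. ∎

### C.2 Proof of Corollary 4.1.1

The definitions give $g_n\sqrt{D/n}\ge\|\beta\|_1f_n/n$. The signal condition therefore implies

$$\|\beta\|_1\ge s\beta_{\min}>s\tau\mu_0\ge Cs\tau\|\beta\|_1f_n/n,$$

which proves (3). Part 1 is now regime (a) of Theorem 4.1.

For Part 2, use regime (b) if $g_n\ge1$ and regime (a) otherwise. In both cases $\mu\le\mu_0$ and $\mu^2\le C^2g_nD/n$, so both conclusions in (4) follow. ∎

### C.3 A remark on the error bound alone

Theorem B.3 of [7] also bounds the error without irrepresentability. This is not needed above, but it follows from Lemma B.1 by the standard argument of [1].

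Suppose that $u^T\Sigma u\ge2\lambda_0\|u\|_2^2$ whenever $\|u_{S^c}\|_1\le3\|u_S\|_1$, that $\mu_l\ge\mu$ outside $S$, and that $sf_n\le\lambda_0n/C$. For large $C$ and either regime, Lemma B.1 gives $\|W\|_\infty\le\mu/2$ and $16s\Delta\le\lambda_0$. With $u=\hat\beta-\beta$, the optimality conditions give $u^T(W-\hat\Sigma u)\ge\mu(\|u_{S^c}\|_1-\|u_S\|_1)$. Hence

$$0\le u^T\hat\Sigma u\le\tfrac\mu2\big(3\|u_S\|_1-\|u_{S^c}\|_1\big).$$

Thus $u$ lies in the cone and $\|u\|_1^2\le16s\|u\|_2^2$. It follows that $\lambda_0\|u\|_2^2\le u^T\hat\Sigma u\le\frac32\mu\sqrt s\,\|u\|_2$. Both $\|u\|_2^2$ and $\|Zu\|_2^2/n$ are therefore $\lesssim s\mu^2$.

## D Details of the Examples

All limits are in probability. Solving the two equations gives

$$Y_1=\tfrac12(X_1+X_2)+\xi_1,\qquad Y_2=\tfrac12(X_2-X_1)+\xi_2,$$

where $\xi_1=(\epsilon_1+\epsilon_2)/2$ and $\xi_2=(\epsilon_2-\epsilon_1)/2$ are independent $N(0,I/2)$ vectors. Hence $A=PX_2/2$, $\Sigma\to1/4$, and $\|\Pi\|_1=\|B\|_1=1$.

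Each node has its own instrument, the design is standard Gaussian, and the nonzero reduced-form coefficients are $\pm1/2$. Assumptions 1 and B.1 of [7] therefore hold. In both examples $X_{\mathcal M_j}^TX_{\mathcal M_j}/n-I\to0$ in operator norm. This holds in the first because $q=o(n)$, and in the second because $d=3$ and $\log q=o(n)$. So Assumptions B.2–B.4 of [7] hold with probability tending to one. The sparsity and signal conditions of [7] do too, since $f_n/n\to0$ and $g_n\sqrt{D/n}\to0$.

With a single regressor, the lasso is soft thresholding. Whenever $\hat\Sigma+W>0$,

$$1-\hat\beta=1\wedge\frac{\mu-W}{\hat\Sigma}.\tag{13}$$

**Example 1.** Here $D\asymp n^{3/5}$, $g_n\asymp n^{1/10}$, and $\mu\asymp n^{-1/10}$. Lemma B.1 gives $\hat\Sigma\to1/4$ and

$$|W|\lesssim\sqrt{g_nD/n}\asymp n^{-3/20}=o(\mu).$$

By (13), $(1-\hat\beta)^2\asymp n^{-1/5}$, whereas $g_nD/n\asymp n^{-3/10}$.

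**Example 2.** Here $D=\log n$ for large $n$, and $g_n\to1$. Let $\hat\xi$ be the residual of $Y_2$ on $(X_1,X_2)$. Let $X_*$ be the third retained column, and let $\tilde X_*$ be its residual on $(X_1,X_2)$. Then $\|\hat\xi\|_2^2\sim n/2$ and $\|\tilde X_*\|_2^2\sim n$.

Given $\hat\xi$, the products $X_m^T\hat\xi$ for $m\ge3$ are independent $N(0,\|\hat\xi\|_2^2)$. Their largest square is therefore $\sim n\log q$. The projection $E_0$ of $\xi_2$ on $\tilde X_*$ thus satisfies

$$\|E_0\|_2^2=\frac{(X_*^T\hat\xi)^2}{\|\tilde X_*\|_2^2}\sim n^{3/4},\qquad PE_0=E_0,\qquad A^TE_0=0.$$

The least squares fit of $Y_2$ is $X\pi_2+E_0$ plus the projection of $\xi_2$ on $(X_1,X_2)$, and this last term has norm $O_P(1)$. The ridge and least squares hat matrices differ by $O_P(n^{-1/2})$ in operator norm, and $\|Y_2\|_2=O_P(\sqrt n)$. Hence $\|E-E_0\|_2=O_P(1)$. This gives $\hat\Sigma\to1/4$ and $A^TE=O_P(\sqrt n)$.

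Finally, $Z$ is a function of $(X,Y_2)$ and so is independent of $\xi_1$. Thus $Z^T\xi_1=O_P(\sqrt n)$, and

$$nW=Z^T\xi_1-A^TE-\|E\|_2^2\sim-n^{3/4}.$$

By (13), $1-\hat\beta\ge(4+o_P(1))n^{-1/4}$ for every $\mu\ge0$.

## E Limitations

As in [7], the stated probability excludes the failure of screening, and the screened sets are treated as fixed. The latter is exact when no screening is needed or when screening uses a separate sample. Example 2 shows that (4) can fail otherwise.

For screening on the same sample, let Assumption 1 hold given the exogenous variables alone. Apply (6) to each of the at most $q^d$ candidate sets, using $t=\log(2q^d/\delta_{\min})$ in (5). Regime (a) of Theorem 4.1 then holds with $D$ replaced throughout by $D\vee d\log q$, outside an event of probability $\delta$, whenever Assumptions 2 and 3 are met.

We determine the penalty only up to a sufficiently large constant, and we do not claim the numerical constants printed in the tuning rule of [7]. As there, the tuning parameters depend on unknown quantities, and their selection by cross-validation is not covered.
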